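# Order Twelve from Two Jacobians on Ridge Systems, and the Number of Jacobians Needed to Beat the Chord Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janngam and Comemuang showed that a family of three-step schemes using three residuals and two Jacobians is limited to order six. We show that the same five evaluations, with one factorization, give order twelve on every analytic system whose components are each affine plus a function of one linear form. The method is not told the forms. The estimate holds at almost every point near a simple zero, and almost surely at every such point if the Newton predictor is randomly perturbed. More generally, let each component be nonlinear in at most $r$ unknown linear forms. Consider randomized methods without memory, in exact arithmetic, that use $a$ residuals and $b$ Jacobians, each Jacobian being taken together with a residual and the first at the current iterate. In large dimension the chord method has maximal order, in probability, if and only if $b\le r$. For fixed $b>r$ the maximal order grows exponentially in $a$ instead of polynomially. For $r=1$ and $b\ge2$ it is exactly $2^{a-b+1}3^{b-1}$.

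*2020 Mathematics Subject Classification.* 65H10; 65Y20; 68Q17.

*Key words and phrases.* nonlinear systems; maximal order; frozen Jacobian; ridge function; randomized method.

## 1. Introduction

Evaluations buy much less order for a system $F(x)=0$ than for a single equation. For one equation each further residual can double the order [8], while in the chord method for systems it only adds a fixed amount [12, 13]. Janngam and Comemuang [7] locate this loss for the schemes

$$y=x-J^{-1}F(x),\qquad z=y-\bar\tau J^{-1}F(y),\qquad x^+=z-\alpha J^{-1}F(z),\tag{1}$$

where $J=F'(x)$ and the weights $\bar\tau,\alpha$ depend on $J$ and $F'(y)$. Two Jacobians sample $F''$ in only one direction, and the order stops at six. They reach eight with a third Jacobian, and ask for a general relation between the number of Jacobians and the attainable order.

Is six really all that these five evaluations can give on the problems for which such schemes are used? All four systems of dimension twelve in [7, Table 3], including the Bratu and Chandrasekhar equations, have the form

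$$F_i(x)=a_i^\top x+g_i(C_ix),\qquad C_i\in\mathbb R^{r\times n},\quad i=1,\dots,n,\tag{2}$$

with $r=1$. We say that (2) has *rank* at most $r$, and call it a *ridge system* if $r=1$. Its Jacobian may be dense. A sparse system with at most $r$ unknowns per equation also has rank at most $r$.

On ridge systems the five evaluations give order twelve, without any knowledge of $a_i$, $C_i$ or $g_i$. Each further residual doubles the order, and no method with evaluations of this kind does better. At rank two the limit falls back to six. These are cases of a general threshold: in large dimension, rank $r$ is of no help to a method with $r$ Jacobians, and $r+1$ Jacobians restore exponential growth. Table 1 lists some values.

**Table 1.** Maximal order with $a$ residuals and $b$ Jacobians, in the model of Section 2.

| $(a,b)$ | (2,2) | (3,2) | (4,2) | (5,2) | (3,3) |
|---|---|---|---|---|---|
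| $r\ge b$ | 4 | 6 | 9 | 12 | 8 |
| $r=1$ | 6 | **12** | 24 | 48 | 18 |

The numbers in the last row are the orders of scalar Hermite interpolation, and as limits for deterministic scalar methods they are not new. That theory goes back to Kung and Traub [8] and Woźniakowski [14]. Colbrook [4] recently proved the Kung–Traub conjecture and a bound for grouped evaluations, and Castro Marín [3] gives upper bounds for systems, including the case of paired evaluations. Our contribution is to attain the scalar values on coupled systems of any size, and to find the exact threshold at every rank.

Structure like (2) is used in partitioned updating [6] and in the estimation of sparse Jacobians [10], where it is supplied in advance. Recovering ridge directions from gradients is familiar in approximation theory [5]. Our method also has relatives in the low-rank models of tensor methods [11] and in schemes with componentwise operations [15]. The main barrier uses Gaussian conditioning as in [1], on Wishart matrices as in [2].

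Section 2 fixes the model and states the result. Section 3 shows what differences of Jacobians reveal, and Section 4 proves the barriers and the threshold. Section 5 gives the optimal method for ridge systems, and Section 6 its cost.

## 2. Notation

Throughout, $F$ is real analytic on an open convex subset of $\mathbb R^n$ and has a simple zero $x^*$. Norms are Euclidean. For the current iterate $x\ne x^*$ put

$$h=\|x-x^*\|,\quad J=F'(x),\quad u=J^{-1}F(x),\quad \eta=\|u\|,\quad N(z)=F(z)-F(x)-J(z-x).$$

Thus $\eta/h\to1$ as $h\to0$. The *active subspace* $V_i$ is the span of all differences $\nabla F_i(z)-\nabla F_i(z')$. Since $\nabla N_i\in V_i$, the function $N_i$ depends only on the orthogonal projection of its argument onto $V_i$. Hence (2) holds exactly when $\dim V_i\le r$ for every $i$.

Let $a\ge b\ge1$. A *method of type $(a,b)$* has a fixed pattern $\nu_0,\dots,\nu_{a-1}\in\{1,2\}$, with $\nu_0=2$ and with $b$ entries equal to $2$. It starts at $z_0=x$. At the node $z_k$ it evaluates $F$, and also $F'$ if $\nu_k=2$, in which case we call the node *paired*. The point $z_{k+1}$ is any Borel function of $x$, the data so far and an independent random seed. The output is $z_a$. The rules may depend on $n$ and $r$, and arithmetic is exact. Scheme (1) has type $(3,2)$.

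For nonnegative random quantities depending on a small parameter, $X\lesssim Y$ means that for every $\varepsilon>0$ there is a $C$ with $\Pr(X>CY)\le\varepsilon$ once the parameter is small enough. A method has *order $p$* on $F$ if $\|z_a-x^*\|\lesssim h^p$ as $x\to x^*$. The constants may depend on $F$, so for deterministic methods this is the usual definition. Let $\mathcal P_r(a,b)$ be the supremum of the $p$ for which some method of type $(a,b)$ has order $p$ on all systems of rank at most $r$, in all dimensions.

Two sequences of exponents belong to a pattern. With $j(k)$ the last paired index not exceeding $k$, they are

$$q_0=p_0=1,\qquad q_{k+1}=q_k+q_{j(k)},\qquad p_{k+1}=\sum_{l\le k}\nu_lp_l.\tag{3}$$

The chord method $z_{k+1}=z_k-F'(z_{j(k)})^{-1}F(z_k)$ satisfies $z_k-x^*=O(h^{q_k})$, by Taylor's theorem. If its $l$th Jacobian serves $m_l\ge1$ steps, then $q_a=\prod_l(m_l+1)$. The best pattern therefore gives order

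$$\chi(a,b)=\max_{m_1+\dots+m_b=a}\ \prod_{l=1}^b(m_l+1)\le(1+a/b)^b.$$

Also $p_1=2$ and $p_{k+1}=(1+\nu_k)p_k$ for $k\ge1$, so $p_a=2^{a-b+1}3^{b-1}$ for every pattern.

**Theorem 2.1.** *Let $a\ge b\ge1$ and $r\ge1$.*

(i) *If $b\le r$, then $\mathcal P_r(a,b)=\chi(a,b)$.*

(ii) *If $b>r$, then*

$$\max\big\{\chi(a,b)+1,\ 2^{\,b+\lfloor(a-b)/(r+1)\rfloor}\big\}\le\mathcal P_r(a,b)\le2^{a-b+1}3^{b-1}.$$

(iii) *If $b\ge2$, then $\mathcal P_1(a,b)=2^{a-b+1}3^{b-1}$.*

Part (i) follows from Theorem 4.3, part (ii) from Theorems 4.5 and 4.6, and part (iii) from Theorems 4.5 and 5.1.

## 3. The active subspaces

A single Jacobian cannot separate the affine part of (2) from the rest. Each later one, taken at a random point, adds a direction to every active subspace not yet exhausted.

**Lemma 3.1.** *Let $F$ have rank at most $r$. Let $w_2,\dots,w_{r+1}$ be random points of its domain, each having a density conditionally on its predecessors. Then almost surely the vectors $\nabla F_i(w_l)-\nabla F_i(x)$ span $V_i$ for every $i$.*

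*Proof.* Let $U$ be the span of the differences obtained before $w_l$. If $U\ne V_i$, the points $z$ with $\nabla F_i(z)-\nabla F_i(x)\in U$ form a proper analytic subset of the domain, which has measure zero. So the dimension almost surely increases at each step until $U=V_i$. □

For a ridge system we can write

$$N_i(z)=\gamma_i\big(c_i^\top(z-x)\big),\qquad \|c_i\|=1,\quad\gamma_i(0)=\gamma_i'(0)=0,\tag{4}$$

and the recovery is explicit.

**Proposition 3.2.** *Let $F$ be a ridge system, let $s=O(h)$, and put $\Delta=F'(x+s)-J$. If row $i$ of $\Delta$ is nonzero, then $(\Delta s)_i\ne0$, and for all $v,w\in\mathbb R^n$*

$$\frac{(\Delta v)_i}{(\Delta s)_i}=\frac{c_i^\top v}{c_i^\top s},\qquad F_i''(x)[v,w]=\frac{(\Delta v)_i(\Delta w)_i}{(\Delta s)_i}+O(h\|v\|\|w\|).\tag{5}$$

*Proof.* The row equals $\gamma_i'(c_i^\top s)c_i^\top$. If it is nonzero, then $c_i^\top s\ne0$ because $\gamma_i'(0)=0$. This gives the first two claims. The last follows from $\gamma_i'(c_i^\top s)/c_i^\top s=\gamma_i''(0)+O(h)$. □

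The second formula in (5) is the symmetric rank-one secant formula, applied to each component. With $v=\frac12J^{-1}F''(x)[u,u]$ it gives the matrix $R=\frac12J^{-1}F''(x)[v,\cdot\,]$, which is the obstruction found in [7], to within $O(h^3)$. The only proviso is that no nonaffine component has a zero row in $\Delta$. The example of [7, Lemma 4.3] is a ridge system at a point where this proviso fails.

## 4. What $r$ Jacobians leave undetermined

A randomized method cannot be defeated by choosing the system after seeing its nodes. We therefore draw the system at random in advance. The first lemma connects this with order on fixed systems.

**Lemma 4.1.** *Let $G_\theta(z)\in\mathbb R^n$ be polynomial in $(\theta,z)$, with $G_\theta(0)=0$ and with $G_\theta'(0)$ nonsingular for almost every $\theta$. Assume that*

$$G_\theta(s+\cdot\,)-G_\theta(s)=G_{T(\theta,s)}$$

*for a polynomial map $T$ with $T(\theta,0)=\theta$. Suppose that a method has order $p'>p$ at the zero $\zeta$ of every system $G_\theta(\cdot-\zeta)$ for which that zero is simple.*

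*Draw $(\zeta,\theta)$ from the standard Gaussian law and apply the method to $G_\theta(\cdot-\zeta)-te_1$, starting at $\zeta$. Let $x^*$ be the zero that tends to $\zeta$ as $t\downarrow0$. Then $\|z_a-x^*\|/t^p\to0$ in probability.*

*Proof.* Almost all parameters are covered by countably many closed balls on which $G_\theta'(0)$ is nonsingular, so it suffices to work on one such ball. There, for small $t$, we have $x^*=\zeta+s_t(\theta)$ with $s_t$ smooth and $s_0=0$. The system equals $G_{\theta'}(\cdot-\zeta')$, where

$$(\zeta',\theta')=\big(\zeta+s_t(\theta),\,T(\theta,s_t(\theta))\big).$$

This change of parameters tends to the identity in $C^1$. For small $t$ it is therefore injective, has Jacobian determinant at least $\frac12$, and maps into a slightly larger ball of the same kind.

For fixed $(\zeta',\theta')$ the system does not depend on $t$. The starting point is the point near $\zeta'$ where it takes the value $-te_1$, at distance $O(t)$ from $\zeta'$. Hence the probability of an error above $\varepsilon t^p$ tends to zero. Change variables and apply dominated convergence. □

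**Lemma 4.2.** *Let a standard Gaussian vector be observed through finitely many linear functionals, each chosen as a function of the earlier observations. Conditionally on the observations, it is a known vector plus a standard Gaussian vector in the common kernel of the functionals.*

*Proof.* For one functional this is the independence of orthogonal Gaussian components. Given the earlier observations the next functional is fixed, so the same fact applies inside the current kernel. □

**Theorem 4.3** (Rank barrier)**.** *Let $b\le r$ and $n\ge(a+1)^2$. No method of type $(a,b)$ has order greater than $\chi(a,b)$ on all quadratic systems of rank at most $r$ in $\mathbb R^n$.*

*Proof.* We take $n=(a+1)^2$; for larger $n$, append equations $z_i=0$.

*Step 1: the random system.* Split the coordinates into blocks $0,\dots,a$ of size $D=a+1$, and let $z^{\le k}$ be the part of $z$ in blocks $0,\dots,k$. Put $G_i(z)=z_i$ in block $0$. For $i$ in block $k+1$ put

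$$G_i(z)=z_i-\beta_i^\top z^{\le k}-\|W_i^\top z^{\le k}\|^2,\qquad W_i\in\mathbb R^{(k+1)D\times r}.$$

This system has rank at most $r$ and a unit triangular Jacobian. Moving the origin to $s$ only adds $2W_iW_i^\top s^{\le k}$ to $\beta_i$. So Lemma 4.1 applies with $\theta=(\beta_i,W_i)_i$, and it suffices to prove $\|z_a-x^*\|\gtrsim t^{q_a}$.

Condition on $\zeta$, the $\beta_i$ and the seed, and translate so that $z_0=\zeta=0$. All estimates below are uniform in these quantities. Define

$$d_k=\operatorname{dist}\big((x^*)^{\le k},\ \operatorname{span}\{z_0^{\le k},\dots,z_k^{\le k}\}\big).$$

Then $d_0=t$ and $\|z_a-x^*\|\ge d_a$. By (3) it is enough to show that

$$d_{k+1}\gtrsim d_k\,d_{j(k)}\qquad(0\le k<a).\tag{6}$$

*Step 2: what remains random.* Fix $k$, put $j=j(k)$, and condition also on every $W_i$ outside block $k+1$. This fixes $v=(x^*)^{\le k}$. In block $k+1$ we have

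$$x_i^*=\beta_i^\top v+\|W_i^\top v\|^2.\tag{7}$$

At the node $z_l$ reveal $y_{il}=W_i^\top z_l^{\le k}$ for each $i$ in this block. If the node is paired, then reveal $W_iy_{il}$ as well. These data determine everything the method sees. Each is linear in $W_i$, with coefficients determined by the earlier data.

After the node $z_l$, the common kernel for $W_i$ consists of the matrices $\Pi_lW\Theta_{il}$. Here $\Pi_l$ projects orthogonally to $z_0^{\le k},\dots,z_l^{\le k}$, and $\Theta_{il}$ projects orthogonally to the vectors $y_{im}$ with $m\le l$ paired. By Lemma 4.2, conditionally on the data,

$$W_i^\top v=\text{a known vector}+\|\Pi_lv\|\,\Theta_{il}\,g_i,\tag{8}$$

with independent standard Gaussian $g_i\in\mathbb R^r$.

Since $y_{i0}=0$, the projector $\Theta_{il}$ has rank at least $r-(b-1)\ge1$. This is the only use of the hypothesis $b\le r$. Dropping coordinates does not increase distances, so $\|\Pi_jv\|\ge d_j$, while $\|\Pi_kv\|=d_k$. Finally $\Theta_{ik}=\Theta_{ij}$, because none of the nodes $z_{j+1},\dots,z_k$ is paired.

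*Step 3: the unseen component is not small.* Using the data up to $z_j$, choose a unit vector $f_i$ in the range of $\Theta_{ij}$, and put $Y_i=f_i^\top W_i^\top v$. By (8) with $l=j$, this variable is conditionally Gaussian with standard deviation at least $d_j$. Hence, except with probability at most $D\varepsilon$,

$$|Y_i|\ge\varepsilon d_j\quad\text{for every $i$ in block }k+1.\tag{9}$$

*Step 4: the next node misses.* Now condition on the data up to $z_k$, which determine $z_{k+1}$. As $k+1<D$, there is a unit vector $\sigma$ supported in block $k+1$ and orthogonal to $z_1,\dots,z_{k+1}$. Choose $i$ with $|\sigma_i|\ge D^{-1/2}$. By (7),

$$d_{k+1}\ge|\sigma^\top x^*|=|\sigma_i|\,|Y_i^2-Z|,$$

where $Z$ depends only on the other rows and on the part of $W_i^\top v$ orthogonal to $f_i$. By (8) with $l=k$, the variable $Y_i$ is conditionally independent of $Z$ and Gaussian with standard deviation $d_k$. With $Z_+=\max(Z,0)$ we have

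$$|Y_i^2-Z|\ge|Y_i|\cdot\big||Y_i|-\sqrt{Z_+}\big|.$$

The last factor is below $\varepsilon d_k$ with probability at most $2\varepsilon$. Together with (9), this gives $d_{k+1}\ge D^{-1/2}\varepsilon^2d_jd_k$ except with probability at most $(D+2)\varepsilon$. That is (6). □

**Remark 4.4.** Polynomial growth does not depend on pairing. Suppose that a method evaluates $F$ and $F'$ at $x$, and then $a-1$ residuals and $b-1$ Jacobians, in a fixed order, at arbitrary points. It can be simulated by a method of type $(a+b-1,b)$. For $b\le r$ its order on all systems of rank at most $r$ is therefore at most $\chi(a+b-1,b)=O(a^b)$.

### 4.1. The scalar ceiling

We need the scalar bound for randomized methods, so we include a proof. It is an averaged form of the classical argument that perturbs $F$ by a polynomial vanishing at the nodes [14].

**Theorem 4.5.** *In any dimension, no method of type $(a,b)$ has order greater than $2^{a-b+1}3^{b-1}$ on all polynomial ridge systems.*

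*Proof.* Take $n=1$; in higher dimension, append trivial equations and consider first coordinates. Apply Lemma 4.1 to $G_\theta(z)=\sum_{l=1}^{a+b}\theta_lz^l$. Condition on $\zeta$ and the seed, and translate so that $z_0=0$. We prove $|z_k-x^*|\gtrsim t^{p_k}$ by induction. For $k=0$ this holds because $x^*\sim t/\theta_1$.

For $k\ge1$ let

$$\psi(z)=\prod_{l<k}\Big(\frac{z-z_l}{1+|z_l|}\Big)^{\nu_l}.$$

This polynomial vanishes at $0$, has degree at most $a+b$, and has a coefficient vector of norm at most one. Adding it to $F$ changes none of the data at $z_0,\dots,z_{k-1}$. By Lemma 4.2, $F(z_k)$ is conditionally Gaussian with standard deviation at least $|\psi(z_k)|$. Thus $|F(z_k)|\gtrsim|\psi(z_k)|$.

We may restrict to the event that $|z_k-x^*|\le t^{p_k}$ and $|x^*|\le\frac12$. There $|F(z_k)|\lesssim|z_k-x^*|$. Since $p_l<p_k$ for $l<k$, the induction hypothesis gives

$$\frac{|z_k-z_l|}{1+|z_l|}\ge\tfrac13\min\{1,|z_k-z_l|\}\gtrsim t^{p_l}.$$

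Hence $|z_k-x^*|\gtrsim t^{p_k}$ by (3). □

### 4.2. One Jacobian more

The hypothesis $b\le r$ of Theorem 4.3 cannot be relaxed for any number of residuals.

**Theorem 4.6.** *Let $a\ge b>r$. There are methods of type $(a,b)$ with the following orders on all systems of rank at most $r$:*

(i) $2^{\,b+\lfloor(a-b)/(r+1)\rfloor}$;

(ii) $\chi(a,b)+1$.

*Proof.* Both methods begin with a chord method. Let $w_1=x,w_2,\dots,w_b$ be its paired nodes, and let $1=\kappa_1<\dots<\kappa_b$ be their exponents $q_k$. Before evaluating at $w_l$, for $l\ge2$, add $\eta^{\kappa_l}\xi_l$ to it, with independent $\xi_l$ uniform in the unit ball. The chord estimates are unchanged. By Lemma 3.1 the method almost surely learns every $V_i$.

(i) Begin with $b$ Newton steps, which give error $O(h^{2^b})$. Choose $r$ unit vectors whose projections span each $V_i$. At any point $z$, the vector $\nabla N_i(z)\in V_i$ is a known linear function of its inner products with these vectors, as in [10]. Forward differences with step $\tau$ give all these inner products to within $O(\tau)$, from $r+1$ residuals including $F(z)$.

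Let $K$ bound the norms of these linear functions, and take $\tau=\eta^{2^a}/(1+K)$. We obtain $F'(z)$ to within $O(h^{2^a})$, so a Newton step with this matrix doubles the exponent. There are enough residuals for $\lfloor(a-b)/(r+1)\rfloor$ such steps.

(ii) Use a pattern with $q_a=\chi(a,b)$. We improve the matrix in the last step. Fix a component $i$, let $P$ be the orthogonal projector onto $V_i$, and let $\rho=\dim V_i<b$. If $\rho=0$ the row is constant, so assume $\rho\ge1$. For $l\le\rho$ put

$$v_l=P(w_l-w_b),\qquad v_l^*=P(w_l-x^*).$$

Let $A=|\det(v_1,\dots,v_\rho)|$ and $A^*=|\det(v_1^*,\dots,v_\rho^*)|$, computed in $V_i$, and put $H=h^{\kappa_2+\dots+\kappa_\rho}$.

For $l\ge2$, the point $Pw_l$ is at distance $\gtrsim h^{\kappa_l}$ from any proper affine subspace of $V_i$ fixed before $\xi_l$ is drawn. Write $A$ as a product of successive heights of the points $Pw_1,\dots,Pw_\rho,Pw_b$, and $A^*$ likewise for $Px^*,Pw_1,\dots,Pw_\rho$. This gives

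$$A\gtrsim h^{\kappa_b}H,\qquad A^*\gtrsim\|v_1^*\|H.$$

All the differences $v_l-v_l^*$ equal one vector of size $O(h^{\kappa_b})$, and $v_l^*=O(h^{\kappa_l})$. By multilinearity,

$$|A-A^*|=O\big(h^{\kappa_b}H+h\|v_1^*\|H\big).$$

These three estimates give $(\|v_1^*\|+h^{\kappa_b})H\lesssim A$, and hence $\prod_l\|v_l\|\lesssim A$. Also $A>0$ almost surely.

Let $z=z_{a-1}$, let $\bar z$ be the output of the chord method, and put $\mu=(z+\bar z)/2$. Then $\mu-w_b=O(h^{\kappa_b})$. Write $P(\mu-w_b)=\sum_l\lambda_lv_l$. Cramer's rule and Hadamard's inequality give $|\lambda_l|\|v_l\|\lesssim h^{\kappa_b}$. Since $\nabla F_i(w_l)=\nabla F_i(w_b+v_l)$, Taylor's theorem at $w_b$ shows that

$$\nabla F_i(w_b)+\sum_{l\le\rho}\lambda_l\big(\nabla F_i(w_l)-\nabla F_i(w_b)\big)$$

differs from $\nabla F_i(\mu)$ by $O\big(h^{2\kappa_b}+\sum_l|\lambda_l|\|v_l\|^2\big)\lesssim h^{\kappa_b+1}$. Let $\hat J$ be the matrix with these rows. It is computable from the data.

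By the midpoint rule, $F(z)=\big(F'(\mu)+O(h^{2\kappa_b})\big)(z-x^*)$. The output $z-\hat J^{-1}F(z)$ therefore has error $\lesssim h^{\kappa_b+1+q_{a-1}}=h^{\chi(a,b)+1}$. If one of the linear systems is singular, return $\bar z$; the probability of this tends to zero. □

## 5. Ridge systems and the method RI

By (5), two Jacobians give each component a scalar coordinate on which its nonlinear part depends. We interpolate in that coordinate and solve the resulting model with the factorization of $J$. The method, which we call ridge interpolation, works for any pattern with $\nu_0=\nu_1=2$.

**Method RI.** Given $x$ and a vector $\xi$ with $\|\xi\|\le1$:

1. Evaluate $F(x)$ and $J$, and factor $J$. Set $z_1=x-u+\eta^2\xi$ and $s=z_1-x$.

2. Evaluate $F(z_1)$ and $F'(z_1)$, and set $\Delta=F'(z_1)-J$. Call $i$ *visible* if $(\Delta s)_i\ne0$, and for such $i$ define
$$\omega_i(z)=\frac{(\Delta(z-x))_i}{(\Delta s)_i}.$$
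Then carry out steps 3–5 for $k=1,\dots,a-1$.

3. For visible $i$, let $\phi_i$ be the Hermite interpolation polynomial with
$$\phi_i(\omega_i(z_l))=N_i(z_l)\quad(l\le k),\qquad \phi_i'(\omega_i(z_l))=(N'(z_l)s)_i\quad(l\le k,\ \nu_l=2).$$
Let $M_k(z)$ have components $\phi_i(\omega_i(z))$ for visible $i$, and $0$ otherwise.

4. Starting from $z_k$, apply $p_{k+1}-p_k$ times the map
$$S_k(z)=x-u-J^{-1}M_k(z).$$
Call the result $z_{k+1}$. If $k+1=a$, return it.

5. If some $\omega_i(z_{k+1})$ equals an earlier $\omega_i(z_l)$, add $\tau s$ to $z_{k+1}$, with $0<\tau\le\eta^{p_{k+1}}$ chosen so that no such coincidence remains. Evaluate at $z_{k+1}$.

The shift in step 5 adds $\tau$ to every $\omega_i$, so only finitely many values of $\tau$ are excluded.

**Theorem 5.1.** *Let $F$ be a ridge system and $a\ge b\ge2$. There are $C,h_0>0$ such that, for $h\le h_0$, Method RI satisfies*

$$\|z_a-x^*\|\le Ch^p,\qquad p=2^{a-b+1}3^{b-1},\tag{10}$$

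*whenever every nonaffine component is visible. The constants depend only on $n$, $a$, $\|F'(x^*)^{-1}\|$, and bounds for the derivatives of $F$ up to order $a+b$ on a fixed ball about $x^*$. The visibility condition holds:*

(i) *almost surely at every such $x$, if $\xi$ is uniform in the unit ball;*

(ii) *at almost every such $x$, if $\xi=0$.*

*Proof.* Let $B$ be the closed ball of radius $h$ about $x^*$. We show by induction that $z_k-x^*=O(h^{p_k})$, which also keeps the nodes in $B$ for small $h$. This is clear for $k=0,1$. Assume it up to some $k\ge1$.

For an affine component, both $N_i$ and $(M_k)_i$ vanish. For a visible one, (5) gives $\omega_i(z)=c_i^\top(z-x)/c_i^\top s$. Hermite interpolation commutes with rescaling the variable. Therefore

$$(M_k)_i(z)=\pi_i\big(c_i^\top(z-x)\big),$$

where $\pi_i$ interpolates the function $\gamma_i$ of (4) at the points $c_i^\top(z_l-x)$, with multiplicities $\nu_l$. The possibly small number $c_i^\top s$ has disappeared.

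The coefficients in Newton's form of $\pi_i$ are divided differences of $\gamma_i$, so the derivatives of $F$ bound them however close the points are. The first two vanish, because $\gamma_i(0)=\gamma_i'(0)=0$. Every other term contains at least two linear factors of size $O(h)$. Hence

$$\sup_{z\in B}\|M_k'(z)\|=O(h).\tag{11}$$

The interpolation remainder and (3) give

$$\|M_k(x^*)-N(x^*)\|=O\Big(\prod_{l\le k}\|z_l-x^*\|^{\nu_l}\Big)=O(h^{p_{k+1}}).\tag{12}$$

The equation $F(x^*)=0$ reads $x^*=x-u-J^{-1}N(x^*)$. By (11) and (12), for $z\in B$,

$$\|S_k(z)-x^*\|\le C_1h\|z-x^*\|+C_1h^{p_{k+1}}.$$

So $S_k$ maps $B$ into itself for small $h$, and each application raises the exponent by one until it reaches $p_{k+1}$. The shift in step 5 is $O(h^{p_{k+1}+1})$. This completes the induction and proves (10).

Statement (i) follows from Lemma 3.1 and Proposition 3.2. For (ii), write a nonaffine component as an affine function plus $g(c^\top(z-x^*))$, with $\|c\|=1$. Then $g'(\tau)-g'(0)\sim\beta\tau^m$ for some $\beta\ne0$ and $m\ge1$. The component is visible unless

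$$g'\big(c^\top(z_1-x^*)\big)-g'\big(c^\top(x-x^*)\big)=0.$$

The left side is analytic in $x$. Along $x=x^*+\tau c$ it is asymptotic to $-\beta\tau^m$, since $z_1-x^*=O(\tau^2)$. Its zero set therefore has measure zero. □

With a fresh $\xi$ at each iteration, (10) almost surely holds along the whole orbit of any sufficiently close starting point.

### 5.1. Why the predictor is perturbed

The exceptional points in Theorem 5.1(ii) cannot be removed by a better deterministic rule while keeping constants that depend only on derivative bounds. The proof uses a resisting oracle in the manner of [9].

**Proposition 5.2.** *Let a deterministic method of type $(a,b)$ be started at $0\in\mathbb R^n$, where $n=(a+1)(a+2)$, and let $0<t\le\frac13$. There is a quadratic ridge system with $F'(0)=I$ and $\|F_i''\|\le8$ for all $i$, whose only zero satisfies*

$$\|x^*\|=t+O(t^2),\qquad\|z_a-x^*\|\ge t^{\chi(a,b)}.$$

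*Proof.* Use blocks $0,\dots,a$ of size $a+2$. Once $z_k$ is known, choose a unit vector $\sigma_k$ supported in block $k$, with entries summing to zero, and orthogonal to $z_1,\dots,z_k$. Put $\ell_k(z)=\sigma_k^\top z$, and define

$$F_i(z)=z_i-t\sigma_{0,i}\ \ \text{in block }0,\qquad F_i(z)=z_i-\big(\ell_{j(k)}(z)+\sigma_{k+1,i}\,\ell_k(z)\big)^2\ \ \text{in block }k+1.$$

This is not circular, because the data at $z_l$ depend only on $\sigma_0,\dots,\sigma_l$. For blocks up to $l$ that is evident. For block $k+1$ with $k\ge l$ we have $\ell_k(z_l)=0$, and $\ell_{j(k)}(z_l)$ is either already known or zero. If $z_l$ is paired, then $j(k)\ge l$, so both forms vanish there and the square has zero gradient.

Put $\lambda_k=\ell_k(x^*)$. Then $\lambda_0=t$ and

$$\lambda_{k+1}=2\lambda_{j(k)}\lambda_k+\lambda_k^2\sum_i\sigma_{k+1,i}^3.$$

By induction the $\lambda_k$ are positive and nonincreasing, with $\lambda_{j(k)}\lambda_k\le\lambda_{k+1}\le3\lambda_{j(k)}\lambda_k$. Thus $\lambda_a\ge t^{q_a}\ge t^{\chi(a,b)}$, whereas $\ell_a(z_a)=0$. Each coordinate of $x^*$ outside block $0$ lies in $[0,4t^2]$. □

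## 6. Implementation and cost

Take $(a,b)=(3,2)$ and $\xi=0$. Then $z_1$ is the Newton predictor $y$, and the evaluations are of exactly the kind used in (1). The first interpolant is the cubic

$$\phi_i(\omega)=\omega^2\Big[F_i(y)+\big((\Delta s)_i-2F_i(y)\big)(\omega-1)\Big].$$

Four applications of $S_1$ give a point $z_2$ of order six. The second interpolant adds the multiple of $\omega^2(\omega-1)^2$ that matches $N_i(z_2)$. Six applications of $S_2$ then give order twelve.

Each application costs one product with $\Delta$ and one pair of triangular solves. The whole step costs $\frac23n^3+O(n^2)$, the same leading cost as the eighth-order method PC8 of [7], with one Jacobian fewer. In general RI makes $p-1$ pairs of solves. The chord method with one Jacobian needs the same number for order $p$, but it also needs $p-1$ residuals, while RI with two Jacobians needs $1+\log_2(p/3)$. The saving is in evaluations.

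One need not know beforehand that $F$ is a ridge system. For any $F$,

$$L=\big(2I-J^{-1}F'(z_1)\big)J^{-1}=F'(x^*)^{-1}+O(h^2).$$

For $k=1,2$, compare $z_{k+1}$ with $z_k-LF(z_k)$. If they differ by more than $\eta^{2k+2}\log(1/\eta)$, use the latter formula from then on. It multiplies errors of size $O(h^2)$ or less by $O(h^2)$, so the output has error $O(h^6\log(1/h))$ on every system. Under the hypotheses of Theorem 5.1 the differences are $O(h^{2k+2})$. The replacement then never occurs for small $h$, and order twelve is kept.

## 7. Concluding remarks

The principle suggested in [7], that each further Jacobian exposes one more direction, can be applied to each equation separately. In large dimension, as long as the equations may keep one active direction hidden, no method of type $(a,b)$ improves on the chord method. Once all the directions are exposed, the order grows exponentially with the number of residuals. For ridge systems this happens at the second Jacobian, and the full scalar order returns.

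The results are local and assume exact arithmetic, and we report no numerical experiments. The constants in Theorem 5.1 do not deteriorate when $(\Delta s)_i$ is small, but rounding errors may, and a floating-point code would need a threshold for visibility.

Two questions remain. For $b>r\ge2$ we have bounded $\mathcal P_r(a,b)$ between two exponentials in $a$ but have not found its value. Also, rank is unchanged by a linear change of the unknowns but not by taking linear combinations of the equations. It would be useful to know the threshold when such a combination is hidden as well.
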